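\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{When Several Goods Are Worse Than One:\\
Surplus Boundaries of Nonlinear Pricing\\ with Homogeneous Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monopolist optimally screens a buyer who has linear utility and nonnegative
private values for several goods. The cost is smooth, increasing, strictly
convex and homogeneous of degree $\eta>1$. As the distribution of values
varies, which shares of the efficient surplus can end up as consumer surplus
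and as profit? We characterize the cost functions for which the answer is the
same as with one good. They are those with $\eta\geq2$ that satisfy one
explicit inequality. Every other such cost function for two or more goods has a
strictly larger worst-case deadweight loss. We also find the one-good set of
shares for every $\eta$. Truncated Pareto distributions generate it if and only
if $\eta\leq2$. With additive cost and $\eta\rightarrow1$, the worst-case
deadweight loss tends to about $0.298$ of the efficient surplus with one good,
and to $1-1/e$ when the number of goods is unrestricted.

\medskip
\noindent\textsc{JEL Classification:} D42, D61, D82.
\end{abstract}

\newpage

\section{Introduction}

\subsection{Motivation}

A monopolist who screens her customers sacrifices surplus in order to reduce
information rents. How much is lost, and how the rest is divided, depends on a
distribution of values that an outside observer rarely knows.
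\citet{bhm23}, henceforth BHM, showed that the technology alone restricts the
outcome. Suppose one good is produced at cost $q^{\eta}/\eta$. Then profit is
at least a share $\eta^{-\eta/(\eta-1)}$ of the efficient surplus. If
$\eta\geq2$, total surplus is at least a share $1/\eta$. For $\eta=2$, BHM
describe all attainable pairs of shares.

Most firms sell several goods. They can bundle, oversupply one good to protect
the price of another, or steer a buyer toward a product that suits him poorly.
We ask for which technologies these instruments produce welfare outcomes that
one good cannot. The optimal multiproduct menu is in general unknown, but the
question has an exact answer for smooth, increasing, strictly convex costs that
are homogeneous of degree $\eta$. Throughout, utility is linear, values are
nonnegative, and their joint distribution is arbitrary.

The comparison requires the one-good benchmark for every $\eta$, which
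Theorem~\ref{th:one} provides. BHM suggest that their description by truncated
Pareto distributions extends beyond $\eta=2$. We find that it does for
$\eta<2$ and does not for $\eta>2$. We also obtain the lowest attainable
efficiency for $\eta<2$, which they left open. It is $5/8$ at $\eta=3/2$ and
tends to about $0.702$ as $\eta\rightarrow1$.

The main result is Theorem~\ref{th:main}. It sorts all cost functions in our
class with two or more goods into two groups. In the first group, $\eta\geq2$
and the cost satisfies a \emph{limited crowding} inequality: producing a bundle
that a buyer values little adds little to the marginal cost of his efficient
bundle. The attainable shares are then exactly those of one good. For every
other cost function, some distribution of values has a larger relative
deadweight loss than any one-good market with the same $\eta$.

The criterion is easy to apply. If $\eta<2$, no multiproduct technology meets
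it, not even independent production lines. If $\eta=2$, only additive costs do.
The CES cost $\|q\|_r^{\eta}/\eta$ meets it if and only if
$\eta/(\eta-1)\leq r\leq\eta$.

Theorem~\ref{th:many} shows that the additional loss can be large. When many
goods are close substitutes in production, total surplus can approach the share
$\eta^{-\eta/(\eta-1)}$ that the seller can always secure for herself. With
additive cost and $\eta<2$, efficiency always exceeds $1/e$, and this bound is
approached with many goods as $\eta\rightarrow1$. We do not find the exact
worst case for a given cost function that fails the criterion.

\subsection{Related Literature}

The closest work is BHM, who study the models of \citet{mr78} and
\citet{mr84}. We take from them the normalization by efficient surplus, the
upper frontier and its derivation from H\"{o}lder's inequality, and the use of
Pareto distributions. The one-good case of our inequality \eqref{eq:foc}
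appears in the proof of their Proposition~3, where it comes from ironed virtual
values. \citet{bhm25} develop the prior-free guarantees for procurement and
regulation.

Bounds on surplus that hold across demand curves are obtained by \citet{ks18}
for uniform pricing and by \citet{cs22} for Cournot competition. \citet{bbm15}
fix demand and vary the seller's information. Our comparison is across
technologies and numbers of goods.

The multiproduct model is that of \citet{arm96} and \citet{rc98}. Rochet and
Chon\'{e} characterize the optimum by first-order conditions on a convex cone.
Our lower bounds use just two of these conditions. It is known that optimal
menus can oversupply a good \citep{ar99} and can be complex \citep{lnp26}.
\citet{yang26} gives conditions under which the optimal product line is simple.
We verify optimality in our examples with vector-valued virtual values, in the
manner of \citet{cdw21}. The last step of the one-good analysis is a classical
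argument for moment problems \citep{ks66}.

\section{Model}

A seller offers bundles $q\in\R^n_+$. A buyer with values $v\in\R^n_+$ who pays
$t$ obtains $v\cdot q-t$. The cost $c:\R^n_+\rightarrow\R_+$ is nondecreasing,
strictly convex, continuously differentiable and homogeneous of degree
$\eta>1$. In the interior of $\R^n_+$ it is twice continuously differentiable
with a positive definite Hessian. These assumptions are maintained throughout.
The leading example is the CES cost
\[
c_{n,r}(q)\triangleq\frac1\eta\Big(\sum_{k=1}^n q_k^r\Big)^{\eta/r},
\qquad 1<r<\infty,
\]
which is additive when $r=\eta$. We write
\[
p\triangleq\frac{\eta}{\eta-1},\qquad\text{so that}\qquad
\frac1p+\frac1\eta=1 .
\]

For $v\in\R^n$, let $s(v)\triangleq\max_{q\geq0}\{v\cdot q-c(q)\}$ and let
$q^*(v)$ be the maximizer. The function $s$ is convex, continuously
differentiable and homogeneous of degree $p$. Moreover,
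\[
\nabla s=q^*,\qquad q^*(\nabla c(q))=q,\qquad
v\cdot q^*(v)=\eta c(q^*(v))=ps(v).
\]
Maximizing only over multiples of a given bundle $q$ shows that
\begin{equation}\label{eq:young}
v\cdot q\leq(ps(v))^{1/p}(\eta c(q))^{1/\eta}.
\end{equation}

Values are drawn from any distribution $F$ whose efficient surplus
$S_F\triangleq\E[s(v)]$ is positive and finite. A mechanism is a measurable
pair $(Q,T)$ such that, for all $v,v'$ in a set of probability one,
\[
u(v)\triangleq v\cdot Q(v)-T(v)\geq\max\{0,\ v\cdot Q(v')-T(v')\}.
\]
Lotteries are of no use, since utility is linear and cost is convex. The seller
knows $F$ and maximizes $\E[T-c(Q)]=\E[v\cdot Q-c(Q)-u]$. Let $\Pi_F$ be the
maximal profit and $U_F\triangleq\E[u]$ the resulting consumer surplus. Both
are well defined.\footnote{By \eqref{eq:young}, a mechanism with finite profit
has $Q\in L^\eta$ and $u\in L^1$, and these norms are bounded along a
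maximizing sequence. By the theorem of \citet{kom67}, an $L^1$-bounded sequence
has a subsequence whose arithmetic means converge almost surely. The limit is a
mechanism. It is optimal by concavity and Fatou's lemma, as the integrand is at
most $s(v)$. Strict convexity makes the optimal $Q$ almost surely unique, and
$U_F=\E[v\cdot Q-c(Q)]-\Pi_F$.}

We study the \emph{surplus set} and the \emph{worst-case efficiency}:
\[
\F(c)\triangleq\text{closure of }
\Big\{\Big(\frac{U_F}{S_F},\frac{\Pi_F}{S_F}\Big)\Big\}_F,
\qquad
W(c)\triangleq\inf_F\frac{U_F+\Pi_F}{S_F}.
\]
With one good they depend only on $\eta$, and we denote them by $\F_1$ and
$W_1$. For a pair of shares $(x,y)$ we use the abbreviation
$A\triangleq y+x/p$.

\section{Optimal Mechanisms}

\subsection{Two First-Order Conditions}

Sums and positive multiples of mechanisms are mechanisms. The seller can
therefore rescale her menu, and she can add to it a small multiple of the menu
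that sells every bundle at cost. Neither change can be profitable.

\begin{lemma}[First-Order Conditions]\label{lem:foc}\quad\newline
An optimal allocation $Q$ and its shares $(x,y)$ satisfy
\begin{equation}\label{eq:acc}
y=\frac{\E[\eta c(Q)]}{pS_F},\qquad A=\frac{\E[v\cdot Q]}{pS_F},
\end{equation}
and
\begin{equation}\label{eq:foc}
\frac{\E[\nabla c(Q)\cdot q^*(v)]}{pS_F}\geq\frac1\eta .
\end{equation}
Consequently,
\begin{equation}\label{eq:univ}
A\leq y^{1/\eta}\qquad\text{and}\qquad y\geq\eta^{-p}.
\end{equation}
\end{lemma}

\begin{proof}
The profit of $(\lambda Q,\lambda T)$ is $\lambda\E[T]-\lambda^\eta\E[c(Q)]$.
It is maximal at $\lambda=1$, so $\E[T]=\eta\E[c(Q)]=p\Pi_F$. This gives
\eqref{eq:acc}.

The mechanism $(Q+\varepsilon q^*,\,T+\varepsilon c(q^*))$ is feasible for
$\varepsilon\geq0$. By monotone convergence, the right derivative of its profit
at zero is $\E[c(q^*)]-\E[\nabla c(Q)\cdot q^*]$. This is nonpositive, and
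$\E[c(q^*)]=pS_F/\eta$. Hence \eqref{eq:foc} holds.

The first bound in \eqref{eq:univ} follows from \eqref{eq:young} and
H\"{o}lder's inequality. For the second, apply \eqref{eq:young} to the values
$\nabla c(Q)$ and the bundle $q^*(v)$. This yields
$\nabla c(Q)\cdot q^*(v)\leq(\eta c(Q))^{1/p}(ps(v))^{1/\eta}$, so the left
side of \eqref{eq:foc} is at most $y^{1/p}$.
\end{proof}

The bounds \eqref{eq:univ} are the upper frontier and the profit guarantee of
BHM. Neither depends on the number of goods.

\subsection{Values Along a Path}

Most of our examples place the buyer on a curve. Let $\tau$ be exponentially
distributed with mean one, and let the values be $v(\tau)$. We call
$v:[0,\infty)\rightarrow\R^n_+$ a \emph{path} if it is continuous, piecewise
continuously differentiable, and one-to-one until it becomes constant (if it
ever does), and if $|v|+|\dot v|=O(e^{g\tau})$ for some $g<1/p$. Here $\dot v$
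is the right derivative. The vector of virtual values is
$\phi\triangleq v-\dot v$.

\begin{lemma}[Optimality Along a Path]\label{lem:path}\quad\newline
The allocation $Q(\tau)=q^*(\phi(\tau))$ is optimal if, for all $\tau,\tau'$,
\begin{equation}\label{eq:mono}
Q(\tau)\cdot\dot v(\tau)\geq0,\qquad
(\tau-\tau')\,\big(Q(\tau)-Q(\tau')\big)\cdot\dot v(\tau)\geq0 .
\end{equation}
\end{lemma}

\begin{proof}
Take any mechanism with finite profit, allocation $\tilde Q$ and rent
$\tilde u$. For $h>0$, participation and incentive compatibility give
\[
(e^h-1)\E[\tilde u]\geq\E[\tilde u(\tau+h)-\tilde u(\tau)]
\geq\E\big[(v(\tau+h)-v(\tau))\cdot\tilde Q(\tau)\big].
\]
Divide by $h$ and let $h\rightarrow0$. Since $\tilde Q\in L^\eta$ and
$e^{g\tau}\in L^p$, dominated convergence gives
$\E[\tilde u]\geq\E[\dot v\cdot\tilde Q]$. Profit is therefore at most
$\E[\phi\cdot\tilde Q-c(\tilde Q)]\leq\E[s(\phi)]$.

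Now pair $Q$ with the rent $u(\tau)=\int_0^\tau Q(t)\cdot\dot v(t)\,dt\geq0$.
The gain of type $\tau$ from reporting truthfully rather than $\tau'$ is
$\int_{\tau'}^{\tau}(Q(t)-Q(\tau'))\cdot\dot v(t)\,dt$, which is nonnegative by
\eqref{eq:mono}. Finally $\E[u]=\E[\dot v\cdot Q]$, so the upper bound is
attained.
\end{proof}

\section{The One-Good Benchmark}

Consider an allocation of the form $Q=\theta^{p-1}q^*(v)$, where
$\theta\in[0,1]$ depends on the type. With one good, $\theta=c'(Q)/v$, so
$1-\theta$ is the Lerner index. Let $\widehat\E$ denote the expectation when
types are weighted by $s(v)/S_F$. Then \eqref{eq:acc} and \eqref{eq:foc} read
\begin{equation}\label{eq:mom}
y=\widehat\E[\theta^p],\qquad A=\widehat\E[\theta^{p-1}],\qquad
\widehat\E[\theta]\geq1/\eta .
\end{equation}
Thus the weighted average Lerner index of an optimizing seller is at most
$1/p$, the constant mark-up of BHM. There is a converse.

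\begin{lemma}[Attainable Mark-Ups]\label{lem:two}\quad\newline
Take any law of $\theta$ on at most two points of $[0,1]$, with mean at least
$1/\eta$. The pair $(x,y)$ defined by \eqref{eq:mom} belongs to $\F(c)$, for
every $n$ and $c$.
\end{lemma}

\begin{proof}
As $\F(c)$ is closed, we may assume that the mean exceeds $1/\eta$. Let the law
put mass $m<1$ on $a$ and mass $1-m$ on $b\geq a$. Then $b>1/\eta$. Fix a
positive vector $\bar v$ and $K\geq0$, and let
\[
v(\tau)=e^{(1-a)(\tau-K)}\bar v\quad(\tau<K),\qquad
v(\tau)=e^{(1-b)(\tau-K)}\bar v\quad(\tau\geq K).
\]
Then $\phi=av$ before $K$ and $\phi=bv$ from $K$ on. So $\phi$ is a
nondecreasing multiple of $\bar v$, and \eqref{eq:mono} holds. The optimal
allocation has $\theta=a$ on the first piece and $\theta=b$ on the second. The
ratio of their weights is
\[
p(b-1/\eta)\int_0^K e^{p(a-1/\eta)t}\,dt .
\]
As $K$ grows, it rises continuously from zero toward $(b-1/\eta)/(1/\eta-a)$ if
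$a<1/\eta$, and toward infinity otherwise. Since the mean exceeds $1/\eta$, it
equals $m/(1-m)$ for some $K$.
\end{proof}

When $a<b=1$, this is a truncated Pareto distribution with shape $1/(1-a)$ and
an atom at the top. When $b<1$, it joins two Pareto distributions.

A type with ratio $\theta$ realizes the fraction
$\psi(\theta)\triangleq p\theta^{p-1}-(p-1)\theta^p$ of his efficient surplus.
Define
\begin{equation}\label{eq:ell}
\ell(a)\triangleq\frac{1-\psi(a)}{p(1-a)}
=\frac1{1-a}\int_a^1(\theta^{p-1}-a^{p-1})\,d\theta,\qquad
\ell^*\triangleq\max_{0\leq a<1}\ell(a),
\end{equation}
and let $a^*$ be a maximizer. Note that $p\ell(a)$ is the average over $[a,1]$
of $\psi'(\theta)=p(p-1)\theta^{p-2}(1-\theta)$. If $\eta\geq2$, then $\psi'$
is decreasing, so $a^*=0$ and $\ell^*=1/p$. If $\eta<2$, then $\psi'$ is
decreasing above $(p-2)/(p-1)$, so $a^*\leq(p-2)/(p-1)$. In both cases
\begin{equation}\label{eq:astar}
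p(1-a^*)>1 .
\end{equation}

\begin{theorem}[Surplus Set with One Good]\label{th:one}\quad\newline
If $\eta\geq2$, then
\begin{equation}\label{eq:high}
\F_1=\big\{(x,y):\ x\geq0,\ y>0,\ A\leq y^{1/\eta},\
A^{p-1}y^{2-p}\geq1/\eta\big\}.
\end{equation}
If $\eta<2$, then
\begin{equation}\label{eq:low}
\F_1=\big\{\big(pma^{p-1}(1-a),\ 1-m(1-a^p)\big):\
a,m\in[0,1],\ m(1-a)\leq1/p\big\}.
\end{equation}
In both cases $W_1=1-\ell^*$. The pairs generated by truncated Pareto
distributions are dense in $\F_1$ if and only if $\eta\leq2$.
\end{theorem}

\begin{proof}
With one good, an incentive compatible $Q$ is nondecreasing. Extend it to the
smallest nonnegative nondecreasing function. The envelope formula then gives
$u(v)\geq\int_0^vQ$. The allocation $\min\{Q,q^*\}$ is also nondecreasing,
requires no more rent, and creates more surplus wherever it differs from $Q$.
So the optimum has $Q\leq q^*$, and \eqref{eq:mom} holds with
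$\theta\in[0,1]$.

\emph{The case $\eta\geq2$.} Here $p\leq2$ and
$\theta=(\theta^{p-1})^{p-1}(\theta^p)^{2-p}$. H\"{o}lder's inequality gives
\begin{equation}\label{eq:hold}
1/\eta\leq\widehat\E[\theta]\leq A^{p-1}y^{2-p}.
\end{equation}
Together with \eqref{eq:univ}, this places $\F_1$ in the set \eqref{eq:high}.
Conversely, take a point of that set. Put mass $A^p/y^{p-1}\leq1$ on
$b=y/A\leq1$ and the remaining mass on zero. This law has moments $y$ and $A$
and mean $A^{p-1}y^{2-p}$, so Lemma~\ref{lem:two} applies.

\emph{The case $\eta\leq2$.} We prove \eqref{eq:low}, also for $\eta=2$. Its
points come from laws with mass $m$ on $a$ and mass $1-m$ on $1$. They lie in
$\F_1$ by Lemma~\ref{lem:two}, and they are limits of pairs generated by
truncated Pareto distributions.

Conversely, let $\theta$ satisfy \eqref{eq:mom} with $y<1$. The ratio
$(1-A)/(1-y)$ is a weighted average of $(1-\theta^{p-1})/(1-\theta^p)$ over
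$\theta<1$. Hence there are $a\in[0,1)$ and $m>0$ with
\[
1-A=m(1-a^{p-1}),\qquad 1-y=m(1-a^p).
\]
As $m$ varies, this line meets the strictly concave curve $A=y^{1/\eta}$ at
$m=0$ and $m=1$. So \eqref{eq:univ} forces $m\leq1$. It remains to show that
$m(1-a)\leq\widehat\E[1-\theta]$. Equality holds if $p=2$. It also holds if
$a=0$, since then $A=y$ and $\theta\in\{0,1\}$.

Let $p>2$ and $a>0$. We use Descartes' rule: a sum of real powers has no more
positive zeros, counted with multiplicity, than its coefficients have sign
changes. Choose $\alpha,\beta$ so that
\[
G(\theta)=1-\theta-\alpha(1-\theta^{p-1})-\beta(1-\theta^p)
\]
has a double zero at $a$. This linear system is nonsingular, since otherwise a
nontrivial sum of three powers would have the zeros $a,a,1$. Now $G$ has four
terms and the zeros $a,a,1$. So it has no further positive zeros, and its
coefficients alternate in sign. The coefficient of $\theta$ is negative, hence
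$G(0)>0$ and $G\geq0$ on $[0,1]$. Therefore
\[
\widehat\E[1-\theta]\geq\alpha(1-A)+\beta(1-y)=m(1-a).
\]

\emph{Efficiency.} For every $\eta$,
\[
1-x-y=\widehat\E[1-\psi(\theta)]\leq\ell^*p\,\widehat\E[1-\theta]\leq\ell^* .
\]
Equality holds for the law on $\{a^*,1\}$ with mean $1/\eta$, which exists by
\eqref{eq:astar}.

\emph{Truncated Pareto distributions when $\eta>2$.} They induce laws supported
in a set $\{a,1\}$, with $a=0$ if the shape is at most one. The laws of this
form with mean at least $1/\eta$ are a compact family. Take $b\in(1/\eta,1)$
and the law on $\{0,b\}$ with mean $1/\eta$. Any law that satisfies
\eqref{eq:mom} with the same $(x,y)$ makes \eqref{eq:hold} an equality. Since
$p<2$, it has a single positive value, namely $y/A=b$, and so it is the same
law. This point of $\F_1$ is therefore not a limit of truncated Pareto pairs.
\end{proof}

For $\eta\geq2$ we recover the value $W_1=1/\eta$ of BHM. For $\eta=3/2$ we
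have $\ell(a)=(1+a-2a^2)/3$, so $a^*=1/4$ and $W_1=5/8$. For the limit
$\eta\rightarrow1$, write $a=1-w/p$. Then $\ell(a)\leq1/w$, and
$\psi(a)\rightarrow(1+w)e^{-w}$ locally uniformly. Hence
\begin{equation}\label{eq:lim}
\lim_{\eta\rightarrow1}W_1=1-\max_{w\geq1}\frac{1-(1+w)e^{-w}}{w}
\approx0.702 .
\end{equation}

\section{Several Goods}

\subsection{Limited Crowding}

Every point of $\F_1$ comes from a two-point law. Lemma~\ref{lem:two} therefore
gives $\F_1\subseteq\F(c)$ for every $c$. We now determine when the inclusion
is strict.

For $\eta\geq2$, say that $c$ has \emph{limited crowding} if
\begin{equation}\label{eq:C}
\nabla c(q)\cdot q^*(v)\leq(v\cdot q)^{p-1}(\eta c(q))^{2-p}
\qquad\text{for all }v,q\in\R^n_+ . \tag{C}
\end{equation}
Both sides have degree $p-1$ in $v$ and degree $\eta-1$ in $q$. We may thus
normalize $ps(v)=\eta c(q)=1$, and the condition becomes
$\nabla c(q)\cdot q^*(v)\leq(v\cdot q)^{p-1}$. The number $v\cdot q\in[0,1]$
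measures how well $q$ suits the buyer. The left side is the marginal cost of
supplying his efficient bundle on top of $q$.

By \eqref{eq:foc}, an optimizing seller expands until this marginal cost is
high enough on average. Under limited crowding, she cannot reach that point by
producing bundles of little value.

\begin{theorem}[When the Number of Goods Matters]\label{th:main}\quad\newline
Let $n\geq2$. The following statements are equivalent:
\begin{enumerate}
\item[(a)] $\F(c)=\F_1$;
\item[(b)] $W(c)=W_1$;
\item[(c)] $\eta\geq2$ and $c$ has limited crowding.
\end{enumerate}
If they fail, some distribution with bounded support has
$U_F+\Pi_F<W_1S_F$.
\end{theorem}

\begin{proof}
Suppose that (c) holds. Apply \eqref{eq:C} to the optimal allocation, take
expectations and use H\"{o}lder's inequality. By Lemma~\ref{lem:foc},
$1/\eta\leq A^{p-1}y^{2-p}$. Together with \eqref{eq:univ} and
\eqref{eq:high}, this gives (a). Clearly (a) implies (b).

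Now suppose that (c) fails. We start from the least efficient one-good market
and bend it just below its top. Write $z\triangleq(a^*)^{p-1}<1$. Take a
strictly positive vector $\bar v$ and a bundle $\bar q$, and put
$q_0\triangleq q^*(\bar v)$ and $d\triangleq\bar v-\nabla c(\bar q)$. Call
$(\bar v,\bar q)$ a \emph{wasteful pair} if
\begin{align}
d\cdot\bar q&\geq\max\{0,\ z\,d\cdot q_0\},\label{eq:w1}\\
\bar v\cdot\bar q&>z\,\bar v\cdot q_0,\label{eq:w2}\\
s(\bar v)-\bar v\cdot\bar q+c(\bar q)&>\ell^*\,d\cdot q_0.\label{eq:w3}
\end{align}

\emph{Step 1: a wasteful pair yields efficiency below $W_1$.} For small
$\varepsilon>0$ and large $K$, define
\[
v(\tau)=
\begin{cases}
e^{(1-a^*)(\tau-K)}\,\bar v, & \tau<K,\\
\bar v+(\tau-K)d, & K\leq\tau<K+\varepsilon,\\
\bar v+\varepsilon d, & \tau\geq K+\varepsilon .
\end{cases}
\]
We have $d\neq0$ by \eqref{eq:w3}. By \eqref{eq:w1} and \eqref{eq:w2}, $d$ is
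not a negative multiple of $\bar v$. So this is a bounded path in $\R^n_+$. On
the three pieces, $Q=q^*(\phi)$ equals
\[
z\,e^{(p-1)(1-a^*)(\tau-K)}q_0,\qquad
q^*\big(\bar v+(\tau-K-1)d\big),\qquad
q^*(\bar v+\varepsilon d).
\]
In particular $Q(K)=\bar q$.

We check \eqref{eq:mono} according to the piece that contains $\tau$. On the
first piece, $\dot v$ is a positive multiple of $\bar v$. The quantity
$\bar v\cdot Q$ is nonnegative and nondecreasing there, and at most
$z\,\bar v\cdot q_0$. On the other two pieces it exceeds $z\,\bar v\cdot q_0$
when $\varepsilon$ is small, by \eqref{eq:w2}, $z<1$ and continuity.

On the second piece, $\dot v=d$. Since $s$ is convex,
$d\cdot q^*(\bar v+td)$ is nondecreasing in $t$. So $d\cdot Q$ is nondecreasing
on $[K,\infty)$, starting from $d\cdot\bar q\geq0$. On the first piece,
$d\cdot Q\leq\max\{0,z\,d\cdot q_0\}\leq d\cdot\bar q$. On the third piece
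$\dot v=0$, and there is nothing to check. By Lemma~\ref{lem:path}, $Q$ is
optimal.

Define the excess loss
\[
X(\tau)\triangleq\big[s(v)-v\cdot Q+c(Q)\big]-\ell^*\,\dot v\cdot q^*(v).
\]
On the first piece $X=[1-\psi(a^*)-\ell^*p(1-a^*)]\,s(v)=0$. On the third piece
$X=0$ as well. On the second piece $X>0$ for small $\varepsilon$, by
\eqref{eq:w3}. Fix such an $\varepsilon$, which need not depend on $K$. Then
$\E[X]=Ce^{-K}$ with $C>0$ independent of $K$. Integration by parts gives
$\E[\dot v\cdot q^*(v)]=S_F-s(v(0))$. Therefore
\[
S_F-U_F-\Pi_F=\ell^*S_F+Ce^{-K}-\ell^*s(\bar v)\,e^{-p(1-a^*)K}.
\]
By \eqref{eq:astar}, this exceeds $\ell^*S_F=(1-W_1)S_F$ for large $K$.

\emph{Step 2: a wasteful pair exists if $\eta\geq2$ and \eqref{eq:C} fails.}
Here $z=0$ and $\ell^*=1/p$. Let $(\bar v,\bar q)$ violate \eqref{eq:C}, so
that $\bar q\neq0$. By continuity we may take $\bar v$ strictly positive. By
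homogeneity we may rescale $\bar q$ so that
$\bar v\cdot\bar q=\eta c(\bar q)>0$. Euler's identity then gives
$d\cdot\bar q=0$, so \eqref{eq:w1} and \eqref{eq:w2} hold. The two sides of
\eqref{eq:w3} are
\[
s(\bar v)-\frac{\bar v\cdot\bar q}{p}\qquad\text{and}\qquad
s(\bar v)-\frac{\nabla c(\bar q)\cdot q_0}{p}.
\]
The violation of \eqref{eq:C} says that
$\nabla c(\bar q)\cdot q_0>\bar v\cdot\bar q$, which is \eqref{eq:w3}.

\emph{Step 3: a wasteful pair exists if $\eta<2$.} Now $p>2$. By
\eqref{eq:ell}, $\ell^*$ is the average of a strictly convex function that
rises from $0$ to $1-z$. Hence $\ell^*<(1-z)/2$, and we can choose $\kappa$
with
\begin{equation}\label{eq:kappa}
\frac1{1-z}<\kappa<\frac1{2\ell^*}.
\end{equation}
Take an interior bundle $q_0$ with Hessian $H$, and let
$\bar v=\nabla c(q_0)$. This vector is strictly positive, because $c$ is
nondecreasing and strictly convex. Since $n\geq2$, there is a direction $h$
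with $\bar v\cdot h=0$ and $h\cdot Hh=1$. For a real number $m$ and small
$\delta>0$, let
\[
\bar q=q_0+\delta h-\delta^2m\,q_0 .
\]
The left side of \eqref{eq:w3} is
\[
L\triangleq c(\bar q)-c(q_0)-\bar v\cdot(\bar q-q_0)=\delta^2/2+o(\delta^2).
\]
Similarly $d\cdot(q_0-\bar q)=\delta^2+o(\delta^2)$. Euler's identity at
$\bar q$ and at $q_0$ gives
\[
d\cdot\bar q=\bar v\cdot\bar q-\eta c(\bar q)
=(\eta-1)\,\delta^2m\,\bar v\cdot q_0-\eta L .
\]
Choose $m$ so that $(\eta-1)m\,\bar v\cdot q_0-\eta/2=\kappa-1$. Then
\[
d\cdot\bar q=(\kappa-1)\delta^2+o(\delta^2),\qquad
d\cdot q_0=\kappa\delta^2+o(\delta^2).
\]
For small $\delta$, the left inequality in \eqref{eq:kappa} gives \eqref{eq:w1}
and the right one gives \eqref{eq:w3}. Finally, \eqref{eq:w2} holds because
$\bar q\rightarrow q_0$ and $z<1$.
\end{proof}

Thus a technology cannot enlarge the surplus set at all without lowering
worst-case efficiency. Moreover, rich private information is not needed for
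this: the values in Step~1 lie on two line segments.

\subsection{Quadratic and CES Costs}

\begin{corollary}[Technologies with the One-Good Surplus Set]
\label{cor:ex}\quad\newline
Let $n\geq2$.
\begin{enumerate}
\item[(i)] If $\eta=2$, then $\F(c)=\F_1$ if and only if
$c(q)=\sum_kb_kq_k^2/2$ for some $b_k>0$.
\item[(ii)] $\F(c_{n,r})=\F_1$ if and only if $\eta/(\eta-1)\leq r\leq\eta$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Condition \eqref{eq:C} reads $\nabla c(q)\cdot q^*(v)\leq v\cdot q$.
Additive costs satisfy it with equality. Conversely, assume it. Let $e_k$ be
the $k$th unit vector and $b_k=2c(e_k)$. As $c$ is nondecreasing,
$q^*(e_k)=e_k/b_k$. Taking $v=e_k$ gives $\partial_kc(q)\leq b_kq_k$. Taking
the bundle $e_k$ and the values $\nabla c(q)$ gives
$\partial_kc(q)\geq\nabla c(e_k)\cdot q\geq b_kq_k$.

(ii) If $\eta<2$, the interval is empty and Theorem~\ref{th:main} applies. Let
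$\eta\geq2$ and $\rho=r/(r-1)$, and normalize $\|q\|_r=\|v\|_\rho=1$. If
$r\geq2$, H\"{o}lder's inequality gives
\[
\nabla c(q)\cdot q^*(v)=\sum_kq_k^{r-1}v_k^{\rho-1}
=\sum_k(v_kq_k)^{\rho-1}(q_k^r)^{2-\rho}\leq(v\cdot q)^{\rho-1}.
\]
Equality holds at $q=e_1$, where $v\cdot q$ can be any number in $[0,1]$. If
$r\leq2$, the same argument applies with $(q,r)$ and $(v,\rho)$ exchanged. So
\eqref{eq:C} holds if and only if $\min\{r,\rho\}\geq p$, that is,
$p\leq r\leq\eta$.
\end{proof}

In particular, with additive quadratic cost the optimal menu realizes at least
half of the efficient surplus, for any number of goods and any correlation of
values. No other cost of degree two in our class has this property.

\subsection{The Size of the Additional Loss}

The perturbation in Theorem~\ref{th:main} is small. To obtain large losses we
use one main good and many add-ons. Each add-on appeals most to one type, and
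higher types care for it less and less. The seller oversupplies the add-ons,
because this makes a bundle less tempting to the types above.

\begin{proposition}[Markets with Add-Ons]\label{prop:add}\quad\newline
Let $1<r\leq\eta$ and $\rho=r/(r-1)$. For every $\mu>0$,
\begin{equation}\label{eq:add}
\inf_nW(c_{n,r})\leq\eta^{-p}(1+\mu)^{p/\rho-1}
\Big(\eta+\mu+\frac1{1+p\mu}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Put $b=1/(p\mu)$ and $\lambda=1/(\eta(1+b))$, so that
$(1-\lambda)-\lambda b=1/p$. For $\delta>0$, let
\[
\theta_0=1-\frac{e^{\delta/p}-1}{e^\delta-1}\in(0,1),\qquad
\theta_1=1+\frac{1-e^{-b\delta}}{e^\delta-1}>1,
\]
and define $m>0$ by
\begin{equation}\label{eq:m}
m\,\theta_1^{\rho-1}(1-e^{-b\delta})
=\lambda\,\theta_0^{\rho-1}(e^{\delta/p}-1).
\end{equation}

There are types $j=0,\dots,N$, and the type is at least $j$ with probability
$e^{-\delta j}$. There are a main good and add-ons $k=0,\dots,N$. Type $j$
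values the main good at $e^{\delta j/p}$. He values add-on $k$ at
$w_ke^{-b\delta(j-k)}$ if $k\leq j$, and at zero otherwise. The numbers $w_k>0$
are chosen recursively so that the $\rho$th powers of his add-on values sum to
$me^{\rho\delta j/p}$. This is possible because that target rises with $j$
while the earlier add-ons lose value.

Let $\phi_j=v_j-(v_{j+1}-v_j)/(e^\delta-1)$ for $j<N$, and $\phi_N=v_N$. Every
mechanism satisfies $u_0\geq0$ and $u_{j+1}-u_j\geq(v_{j+1}-v_j)\cdot Q_j$, so
its profit is at most $\E[s(\phi_j)]$. This bound is attained if
$Q_j=q^*(\phi_j)$ and these constraints bind. We show that this choice is
feasible.

For the CES cost, $q^*_k(\phi)=\|\phi^+\|_\rho^{p-\rho}(\phi_k^+)^{\rho-1}$,
where $\phi^+$ is the positive part. For $j<N$, the vector $\phi_j^+$ is $v_j$
with the main value multiplied by $\theta_0$ and the add-on values by
$\theta_1$. By \eqref{eq:m}, there is a constant $B>0$ such that, for
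$j\leq l<N$,
\begin{align*}
(v_{l+1}-v_l)\cdot Q_j
&=Be^{\delta j}\big[e^{\delta(l-j)/p}-\lambda e^{-b\delta(l-j)}\big]\\
&\leq B(1-\lambda)e^{\delta l}=u_{l+1}-u_l .
\end{align*}
The two terms in brackets come from the main good and the add-ons. The
inequality follows from the convexity of the exponential and
$(1-\lambda)-\lambda b=1/p$. So rents are nonnegative and, summing over $l$, no
type gains by reporting a lower type.

For upward deviations, let the superscript $0$ denote the main good. By
homogeneity, $Q_j^0$ increases with $j$ for $j<N$. At $j=N$ the multipliers
$(\theta_0,\theta_1)$ are replaced by $(1,1)$. This raises $Q^0$ further, since
$Q^0$ increases in its own virtual value and, as $\rho\geq p$, weakly decreases
in the others. Hence, for $i<j$,
\[
u_j-u_i\leq\sum_{l=i}^{j-1}(v^0_{l+1}-v^0_l)Q^0_l
\leq(v_j^0-v_i^0)Q_j^0\leq(v_j-v_i)\cdot Q_j .
\]
For the last step, note that the add-on quantities of type $j$ are proportional
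to $v_{jk}^{\rho-1}$. The add-on values of type $i$ have a smaller $\rho$-norm,
so $\sum_kv_{ik}v_{jk}^{\rho-1}\leq\sum_kv_{jk}^\rho$ by H\"{o}lder's
inequality. The mechanism is therefore feasible and optimal.

Let $D=\theta_0^\rho+m\theta_1^\rho$ and
$D'=\theta_0^{\rho-1}+m\theta_1^{\rho-1}$. Every type $j<N$ realizes the
fraction
\[
\frac{D^{p/\rho-1}\,[\,pD'-(p-1)D\,]}{(1+m)^{p/\rho}}
\]
of his efficient surplus. These types contribute equally to $S_F$, and the
contribution of type $N$ does not depend on $N$. So efficiency converges to
this fraction as $N\rightarrow\infty$.

Now let $\delta\rightarrow0$. Then $\theta_0\rightarrow1/\eta$,
$\theta_1\rightarrow1+b$ and $m\theta_1^\rho\rightarrow\mu\eta^{-\rho}$. Hence
$D\rightarrow\eta^{-\rho}(1+\mu)$ and
$D'\rightarrow\eta^{-\rho}(\eta+\mu/(1+b))$. The numerator converges to the
right side of \eqref{eq:add}, and the denominator is at least one.
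\end{proof}

\begin{theorem}[Worst-Case Efficiency with Many Goods]\label{th:many}\quad
\begin{enumerate}
\item[(i)] Every cost of degree $\eta$ has $W(c)\geq\eta^{-p}$, and
$\lim_{r\downarrow1}\inf_nW(c_{n,r})=\eta^{-p}$.
\item[(ii)] For additive cost with $\eta<2$,
\[
\frac1e<\eta^{-\frac1{\eta-1}}\leq\inf_nW(c_{n,\eta})
\leq\eta^{-\frac1{\eta-1}}\Big(1+\frac{2}{\eta\sqrt p}\Big).
\]
In particular, $\lim_{\eta\downarrow1}\inf_nW(c_{n,\eta})=1/e$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The lower bound follows from \eqref{eq:univ}. For the limit, let
$\rho\rightarrow\infty$ and then $\mu\rightarrow\infty$ in \eqref{eq:add}.

(ii) With additive cost,
\[
\nabla c(Q)\cdot q^*(v)=\sum_kQ_k^{\eta-1}v_k^{p-1}
=\sum_k(v_kQ_k)^{\eta-1}(v_k^p)^{2-\eta}.
\]
Apply H\"{o}lder's inequality over goods and types. Lemma~\ref{lem:foc} then
gives $1/\eta\leq A^{\eta-1}$, so $x+y\geq A\geq\eta^{-1/(\eta-1)}$. This
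exceeds $1/e$ because $\ln\eta<\eta-1$. The upper bound follows from
\eqref{eq:add} with $\rho=p$ and $\mu=1/\sqrt p$.
\end{proof}

With one good, BHM find that the distribution that minimizes the seller's share
also maximizes the buyer's share. Part~(i) shows that with many goods a minimal
profit share need not benefit the buyer. At $\eta=2$, a profit share near $1/4$
implies a consumer share near $1/2$ if there is one good. With many close
substitutes, it is compatible with a consumer share near zero.

\section{Quantity Discrimination}

The change of variables in BHM carries these results to a multiproduct version
of \citet{mr84}. Suppose that each good has constant marginal cost one, and
that quantities $\xi\in\R^n_+$ give gross utility
$\sum_kv_k(\eta\xi_k)^{1/\eta}$. At linear prices the demands for the goods are
independent of each other, and each has price elasticity $-p$. Setting
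$q_k=(\eta\xi_k)^{1/\eta}$ turns this model into ours with additive cost.
Theorems~\ref{th:main} and~\ref{th:many}, Corollary~\ref{cor:ex} and
\eqref{eq:lim} then give the following.

\begin{corollary}[A Critical Demand Elasticity]\quad\newline
If $p\leq2$, the surplus set is the same for every number of goods, and the
worst-case deadweight loss is a share $1/p$ of the efficient surplus. If $p>2$,
the worst-case deadweight loss is strictly larger with two goods than with one.
As $p\rightarrow\infty$, it tends to about $0.298$ with one good, and to
$1-1/e\approx0.632$ when the number of goods is unrestricted.
\end{corollary}

Here the goods are linked neither by costs nor by demand substitution. A seller
who had to offer a separate tariff for each good would solve $n$ one-good
problems and realize at least the share $W_1$. The additional loss comes
entirely from pricing the goods jointly.

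\section{Conclusion}

For homogeneous costs, the one-good bounds on surplus extend to several goods
exactly when $\eta\geq2$ and crowding is limited. Sufficiency rests on two
changes to the menu that are always available to the seller. Necessity rests on
a small bend in the least efficient one-good market. Neither argument requires
solving the general multiproduct problem.

When the criterion fails, we have shown that the surplus set grows, and we have
found the worst-case efficiency in two limits. Its exact value for a given
technology remains open. The most natural case is additive cost with a fixed
$\eta<2$, where Theorem~\ref{th:many} gives only bounds.

\end{document}
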